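\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\tu}{\tilde u}
\newcommand{\ty}{\tilde y}
\newcommand{\tp}{\tilde p}
\newcommand{\tl}{\tilde\ell}

\begin{document}

\title{A queueing system with on-demand servers:\\ loss of memory under time-varying demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Nguyen--Stolyar system, in which servers (agents) are invited on demand by a stylized feedback scheme with gain $\gamma$. Services end at rate $\mu$, after which the agent stays with probability $\alpha\in(0,1)$. Waiting customers and agents abandon at rates $\delta\ge0$ and $\theta\ge0$. We ask whether the fluid limit forgets its initial state for every time-varying arrival rate that is bounded above and away from zero.

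With the other parameters fixed and $\gamma$ large enough, this is so if and only if
\[
\alpha\mu\le\delta\le\mu+\theta/\alpha .
\]
Outside this window, for each large $\gamma$ there is a smooth periodic arrival rate with two stable periodic regimes, and the stochastic system stays near either one for an exponentially long time. The failure occurs although a common quadratic Lyapunov function exists. It is caused by the rule that keeps the number of invitations non-negative. We show that changing only this rule gives loss of memory at large gain for all $\delta$ and $\theta$.
\end{abstract}

\section{Introduction}

Consider a service system that has no fixed staff. It invites agents as they are needed, and each invited agent joins after a random delay. An agent who finishes a service may stay for another one, and both customers and agents may abandon while they wait. The number of pending invitations is controlled by feedback from the queue lengths. An attraction of this scheme is that it does not need to know the arrival rate, so it can be left running while demand changes.

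The scheme was analyzed by Pang and Stolyar \cite{PS} without returns or abandonment. Nguyen and Stolyar added returning agents in \cite{NS1} and abandonment in \cite{NS2}. The fluid limit in \cite{NS2} is a switched linear system with a reflecting boundary, on which no invitations are pending. For a constant arrival rate, \cite{NS2} shows that the system without the boundary has a common quadratic Lyapunov function whenever the gain $\gamma$ is large. It conjectures that the boundary does not destroy stability. For time-varying rates, \cite{PS} gives a fluid limit theorem and simulations in its special case.

When demand varies there is no equilibrium to converge to, and the natural question is a different one. \emph{Is the long-run behavior of the system determined by the demand alone?} If it is, a periodic demand has at most one periodic regime, and the effect of a one-off disruption fades. We call this property \emph{loss of memory}, following Liu and Whitt \cite{LW}, who established it for many-server fluid queues with exogenous staffing. To our knowledge it has not been studied for invitation schemes.

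Our \textbf{main results} answer the question for the stylized scheme of \cite{NS2}, with return probability $\alpha\in(0,1)$ and large $\gamma$. Memory is lost if $\alpha\mu\le\delta\le\mu+\theta/\alpha$ (Theorem \ref{th:window}). If customers are more patient or less patient than this, then some periodic demand, depending on $\gamma$, has two stable periodic regimes (Theorem \ref{th:two}). In particular this happens in the model of \cite{NS1}, where $\delta=\theta=0$. A modified scheme, which differs only at the boundary and has no new parameters, loses memory at large $\gamma$ for all $\delta$ and $\theta$ (Theorem \ref{th:mod}).

It is known that stability under constant inputs need not imply a unique response to periodic inputs \cite{So,DS}. For continuous piecewise affine systems, however, a common quadratic Lyapunov function does imply it \cite{PPWN}. So by \cite{NS2} our system without its boundary always loses memory at large gain. Theorem \ref{th:two} shows that the boundary changes this. Thus the time-varying analogues of both conjectures in \cite{NS2} are false; the conjectures themselves concern constant demand and are not contradicted. Unwanted stable regimes also arise in the threshold-controlled queues of \cite{PW}, by a different mechanism.

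We use polyhedral norms, a standard tool for switched systems \cite{MP}. Choosing a norm compatible with an oblique reflection is an idea of Dupuis and Ishii \cite{DI}. The modified boundary rule is the back-calculation rule of anti-windup control \cite{AR}, and its use to obtain a unique response to time-varying inputs is in the spirit of \cite{BPR}.

\medskip
\textbf{Paper organization.} Section \ref{s:back} contains background facts. Section \ref{s:model} defines the model and the two schemes. The results are stated in Section \ref{s:main} and proved in Sections \ref{s:p1}--\ref{s:p4}. Section \ref{s:disc} discusses their limits.

\medskip
\textbf{Basic notation.} We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The Euclidean norm is $\|\cdot\|$. Trajectories are locally Lipschitz, and relations involving their derivatives hold almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

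\medskip
\textbf{Abbreviations.} \emph{CQLF} stands for common quadratic Lyapunov function, and \emph{a.e.} for almost every.

\section{Switched linear systems and polyhedral norms}\label{s:back}

A CQLF for two matrices is a positive definite quadratic form whose derivative along each of the two linear systems is negative definite. It then decays exponentially along every solution of $h'=A(t)h$ with $A(t)$ in the convex hull of the two matrices.

A \emph{polyhedral norm} is a norm $N(h)=\max_{f}f(h)$, where $f$ ranges over a finite symmetric set of linear forms. A form is \emph{active} at $h$ if $f(h)=N(h)$. The one-sided derivative of $N$ at $h$ in direction $q$ is
\[
DN(h;q)=\max\{f(q): f\text{ is active at }h\},
\]
which is sublinear in $q$. Define a projection of $\mathbb R^3$ by $R(h_1,h_2,h_3)=(h_2,h_2,h_3)$.

\begin{lem}\label{l:norm}
Let $N$ be a polyhedral norm with $N(Rh)\le N(h)$ for all $h$. Suppose that
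\[
h'=A(t)h+(b(t),0,0),\qquad b\,(h_1-h_2)\le0 .
\]
Then $(d/dt)N(h)\le DN(h;A(t)h)$.
\end{lem}

\begin{proof}
For a.e.\ $t$ we have $(d/dt)N(h)=DN(h;h')$. If $h_1\ne h_2$, then $(b,0,0)$ is a non-negative multiple of $Rh-h$. By convexity $DN(h;Rh-h)\le N(Rh)-N(h)\le0$, and sublinearity gives the claim. At a.e.\ $t$ with $h_1=h_2$ we also have $h_1'=h_2'$. Then $h=Rh$ and $h'=Rh'=RAh$, so $N(h+sh')\le N(h+sAh)$ for $s>0$.
\end{proof}

\section{Model and algorithm}\label{s:model}

\subsection{Model}

The model is that of \cite{NS2}, with a time-varying arrival rate. Customers arrive as a Poisson process of rate $r\lambda(t)$, where $r$ is a scaling parameter. The \emph{demand} $\lambda(\cdot)\ge0$ is measurable and bounded. Each pending invitation is accepted at rate $\beta>0$. Waiting customers and agents are matched at once, and each service ends at rate $\mu>0$. The agent then rejoins the agent queue with probability $\alpha$, and otherwise leaves. Each waiting customer abandons at rate $\delta\ge0$, and each waiting agent at rate $\theta\ge0$. \emph{Throughout, $0<\alpha<1$.}

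Let $X$ be the number of pending invitations, $Y$ the agent queue minus the customer queue, and $V$ the number of agents present. Then $V-Y^+$ agents are in service.

\subsection{Algorithm}

The \emph{stylized scheme} \cite{PS,NS2} has parameters $\gamma>0$ and $\epsilon>0$, and can withdraw invitations. Whenever $Y$ changes by $\pm1$, it changes $X$ by $\mp\gamma$. In addition, at rate $\epsilon|Y|$ it changes $X$ by $-\operatorname{sgn}Y$. If a change would make $X$ negative, $X$ is set to $0$. In statements about the stochastic system, $\gamma$ is an integer.

The quantity $W=X+\gamma Y$ serves as the scheme's estimate of the number of invitations needed. A change of $Y$ normally leaves $W$ unchanged, but it raises $W$ when $X$ is truncated at $0$.

The \emph{modified scheme} removes this effect. It stores an integer $W\ge0$ and keeps $X=(W-\gamma Y)^+$. At rate $(\epsilon/\gamma)|X-W|$ it changes $W$ by $\operatorname{sgn}(X-W)$, and $W$ changes at no other times. As long as $X$ stays positive, the two schemes are identical.

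\section{Main results}\label{s:main}

We do not center the variables. A \emph{fluid trajectory} of the stylized scheme is a solution $\zeta=(x,y,v)$, with $x\ge0$ and $v\ge y^+$, of
\begin{equation}\label{fluid}
\begin{cases}
x'=-\gamma y'-\epsilon y+\gamma\ell,\qquad \ell\ge0,\quad \ell x=0,\\
y'=\beta x+\alpha\mu(v-y^+)+\delta y^--\theta y^+-\lambda(t),\\
v'=\beta x-(1-\alpha)\mu(v-y^+)-\theta y^+ .
\end{cases}
\end{equation}
For the modified scheme the state is $\zeta=(w,y,v)$ with $w\ge0$, and the first line is replaced by
\begin{equation}\label{fluidmod}
x=(w-\gamma y)^+,\qquad w'=(\epsilon/\gamma)(x-w).
\end{equation}
Let $\zeta^r$ denote $(X,Y,V)/r$ or $(W,Y,V)/r$, respectively. The first theorem is a routine extension of \cite[Theorem 1]{NS2} and \cite[Theorem 11]{PS}.

\begin{thm}\label{th:fluid}
For either scheme, there is a unique fluid trajectory from each initial state. On $[0,T]$ it depends continuously on the initial state and on $\lambda\in L^1[0,T]$. If $\zeta(0)=\zeta^r(0)$ is deterministic and $D=\sup_{t\le T}\|\zeta^r(t)-\zeta(t)\|$, then
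\begin{equation}\label{mean}
\mathbb E D\le C\sqrt{(1+\|\zeta(0)\|)/r}.
\end{equation}
Moreover, for each $\eta>0$, uniformly over bounded sets of initial states,
\begin{equation}\label{tail}
\mathbb P(D>\eta)\le Ce^{-cr}.
\end{equation}
The constants depend on the demand only through an upper bound for it.
\end{thm}

We say that a scheme \emph{loses memory} if, for every demand with $\inf_t\lambda(t)>0$, any two fluid trajectories satisfy $\zeta_1(t)-\zeta_2(t)\to0$. It loses memory \emph{exponentially} if there are $c,C$ such that
\[
\|\zeta_1(t)-\zeta_2(t)\|\le Ce^{-ct}\|\zeta_1(0)-\zeta_2(0)\|
\]
for every demand and any two trajectories. The latter property requires $\theta>0$: if $\theta=0$ and $\lambda\equiv0$, idle agents stay forever.

\begin{thm}[Loss of memory]\label{th:window}
Suppose that
\begin{equation}\label{window}
\alpha\mu\le\delta\le\mu+\theta/\alpha
\end{equation}
and
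\begin{equation}\label{gain}
\beta\gamma>4(\epsilon/\gamma+\mu+\delta+\theta).
\end{equation}
Then the stylized scheme loses memory. If $\theta>0$, it does so exponentially.
\end{thm}

For a $T$-periodic demand, the \emph{period map} is $\zeta(0)\mapsto\zeta(T)$. A $T$-periodic trajectory is a \emph{stable regime} if the period map is a strict contraction, in some norm, near its initial point. Nearby trajectories then converge to it exponentially fast.

\begin{thm}[Two stable regimes]\label{th:two}
Fix all parameters except $\gamma$, and suppose that \eqref{window} fails. There are $T$, $C$ and $\gamma_0$ with the following property. For every $\gamma\ge\gamma_0$ there is a smooth $T$-periodic demand with $1\le\lambda\le C$ under which the stylized scheme has two stable regimes $\zeta_1,\zeta_2$, and
\[
y_1(t)-y_2(t)\ge\frac1{C\gamma},\qquad |y_1(t)|,\,|y_2(t)|\le\frac C\gamma\qquad\text{for all }t.
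\]
Both regimes persist under $T$-periodic perturbations of the demand that are small enough in $L^1[0,T]$.
\end{thm}

The gap between the regimes is thus of the same order as their maximal queue lengths.

\begin{cor}
With all other parameters fixed and $\gamma$ sufficiently large, the stylized scheme loses memory if and only if \eqref{window} holds. In particular, it does not lose memory at large $\gamma$ when customers never abandon.
\end{cor}

\begin{thm}[Modified scheme]\label{th:mod}
Fix all parameters except $\gamma$, with arbitrary $\delta,\theta\ge0$. For all sufficiently large $\gamma$ the modified scheme loses memory. If $\theta>0$, it does so exponentially.
\end{thm}

For the stochastic system these theorems have the following consequences. The initial states are deterministic.

\begin{cor}\label{c:stoch}
\emph{(a)} Let $\theta>0$ in Theorem \ref{th:window} or Theorem \ref{th:mod}, and fix a demand and a fluid trajectory $\zeta$. If $\zeta^r(0)-\zeta(0)=O(r^{-1/2})$, then
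\[
\sup_{t\ge0}\mathbb E\|\zeta^r(t)-\zeta(t)\|=O(r^{-1/2}).
\]
\emph{(b)} Take $\gamma$ and the demand from Theorem \ref{th:two}, and let $\zeta^r(0)\to\zeta_i(0)$, where $i=1$ or $2$. For every $\eta>0$ there is $c>0$ such that
\[
\mathbb P\Big(\sup_{t\le e^{cr}}\|\zeta^r(t)-\zeta_i(t)\|\le\eta\Big)\to1 .
\]
\end{cor}

\begin{rem}
Condition \eqref{window} has an informal explanation. Compare two systems in which $y$ differs by one unit; a large gain holds this gap almost constant. One expects the system with larger $y$ to need at least as many invitations as the other. This can fail in two ways.

First, while customers wait, moving one of them into service adds agent returns at rate $\alpha\mu$ and removes abandonments at rate $\delta$. Second, after a long spell of waiting, the system with larger $y$ holds $(\delta-\mu)/\mu$ more customers. When the queues clear, their agents return at rate $\alpha(\delta-\mu)$, while the extra idle agent leaves at rate $\theta$.

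If $\alpha\mu>\delta$ or $\alpha(\delta-\mu)>\theta$, the system with larger $y$ can therefore be the only one to reach $x=0$. Truncation then raises its estimate $W$, which sustains the gap.
\end{rem}

\section{Proofs of Theorem \ref{th:fluid} and Corollary \ref{c:stoch}}\label{s:p1}

\begin{proof}[Proof of Theorem \ref{th:fluid}]
The drift in \eqref{fluid} is globally Lipschitz in the state, and $x$ is obtained from its unreflected version by the one-dimensional reflection map, which is Lipschitz in the supremum norm. With \eqref{fluidmod} there is no reflection, and $w\ge0$ is preserved. Picard iteration and Gronwall's inequality give existence, uniqueness and continuous dependence. The variable $z=v-y^+$ stays non-negative, because $z'=\lambda-\mu z$ on $\{y>0\}$ and $z'=\beta x-(1-\alpha)\mu z$ on $\{y\le0\}$.

Represent the process by time-changed Poisson processes, as in \cite[Section 5]{NS2}, and compensate them. Then $\zeta^r$ satisfies the integral form of the same equations, with a martingale $M^r$ added before reflection. Hence $D\le C\sup_{t\le T}\|M^r(t)\|$.

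The jumps have size $O(1/r)$ and total rate at most $Cr(1+\|\zeta^r\|)$. So $\mathbb E\|\zeta^r(t)\|\le C(1+\|\zeta(0)\|)$ on $[0,T]$, and Doob's $L^2$ inequality gives \eqref{mean}. For \eqref{tail}, stop when $\|\zeta^r-\zeta\|$ first exceeds $\eta$. Until then the jump rate is $O(r)$, and the exponential martingale inequality applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:stoch}, given Theorems \ref{th:window}--\ref{th:mod}]
(a) Choose $T$ so that the fluid flow halves distances over every interval of length $T$. Comparing on each such interval with the trajectory started from $0$ shows that $\zeta$ is bounded. Put $m_n=\mathbb E\|\zeta^r(nT)-\zeta(nT)\|$. The Markov property, \eqref{mean} and Jensen's inequality give
\[
m_{n+1}\le m_n/2+C\sqrt{(1+m_n)/r}.
\]
Hence $\sup_n m_n=O(r^{-1/2})$. Another use of \eqref{mean} covers intermediate times.

(b) The period map sends each small ball around $\zeta_i(0)$, in the contraction norm, into a strictly smaller ball. Take the ball so small that fluid trajectories from it stay within $\eta/2$ of $\zeta_i$ on $[0,T]$. By \eqref{tail}, the process started in this ball stays within $\eta$ of $\zeta_i$ for one period and ends in the ball, except with exponentially small probability. Take a union bound over periods.
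\end{proof}

\section{Proof of Theorem \ref{th:window}}\label{s:p2}

The notation of this section is used in the rest of the paper. Put
\[
g=\beta\gamma,\qquad \nu=\epsilon/\gamma,\qquad \kappa=\alpha(\delta-\mu),\qquad d=\delta-\alpha\mu .
\]
Then $d-\kappa=(1-\alpha)\delta$, and \eqref{window} says that $d\ge0$ and $\kappa\le\theta$. In the coordinates $u=y+x/\gamma$, $y$ and $p=\alpha(v-y)$, system \eqref{fluid} becomes
\begin{equation}\label{uyp}
u'=-\nu y+\ell,\qquad
y'=g(u-y)+\mu p+dy^--\theta y^+-\lambda,\qquad
p'=\alpha\lambda-\mu p-\kappa y^- .
\end{equation}

Let $h=(\tu,\ty,\tp)$ be the difference of two trajectories with the same demand, and let $\tl=\ell_1-\ell_2$. We can write $y_1^--y_2^-=-\sigma\ty$ with $\sigma(t)\in[0,1]$. With $d_\sigma=(1-\sigma)\theta+\sigma d$, we get
\begin{equation}\label{diff}
\tu'=-\nu\ty+\tl,\qquad
\ty'=g(\tu-\ty)-d_\sigma\ty+\mu\tp,\qquad
\tp'=\kappa\sigma\ty-\mu\tp .
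\end{equation}
Write this as $h'=A(\sigma)h+(\tl,0,0)$. Since $\tu-\ty=(x_1-x_2)/\gamma$ and $\ell_ix_i=0$,
\begin{equation}\label{sign}
\tl\,(\tu-\ty)\le0 .
\end{equation}

\begin{lem}\label{l:contract}
Under \eqref{window} and \eqref{gain} there are a norm $N$ and $c>0$, independent of the demand and the trajectories, such that $(d/dt)N(h)\le-c|\tu-\ty|$. If $\theta>0$, then $(d/dt)N(h)\le-cN(h)$.
\end{lem}

\begin{proof}
Both norms below satisfy $N(Rh)\le N(h)$. By Lemma \ref{l:norm} we may therefore omit $\tl$ and bound the derivative of each active form along $A(\sigma)h$. By homogeneity and symmetry, it suffices to take $N(h)=1$ and consider one sign of each form.

\emph{Case $\kappa>0$.} Here $\theta\ge\kappa>0$ and $d_\sigma\ge\kappa$. For a small $\eta\in(0,1)$ let
\[
N(h)=\max\Big\{|\tu|,\ |\ty|,\ \frac{\mu|\tp|}{\kappa},\ \frac{|\ty+\tp|}{1+\kappa/\mu-\eta},\ 3|\tu-\ty|\Big\}.
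\]
\begin{itemize}
\item If $\tu=1$, then $\ty\ge2/3$, so $\tu'\le-2\nu/3$.
\item If $\ty=1$, then $\tu\le1$ and $\mu\tp\le\kappa-\mu\eta$, so $\ty'\le-\mu\eta$.
\item If $\tp=\kappa/\mu$, then $\ty\le1-\eta$, so $\tp'\le-\kappa\eta$.
\item If $\ty+\tp=1+\kappa/\mu-\eta$, then $\ty\ge1-\eta$. So
\[
(\ty+\tp)'\le g\eta-(1-\eta)\min\{\theta,(1-\alpha)\delta\},
\]
which is negative for small $\eta$.
\item If $\tu-\ty=1/3$, then $(\tu-\ty)'\le-g/3+\nu+\max\{\delta,\theta\}+\kappa$. This is negative by \eqref{gain}, since $\kappa\le\min\{\delta,\theta\}$.
\end{itemize}

\emph{Case $\kappa\le0$.} Here $|\kappa|\le\alpha(1-\alpha)\mu\le\mu/4$. Let $\eta=\min\{1/2,\nu/(2\mu)\}$ and
\[
N(h)=\max\big\{|\tu+\eta\tp|,\ |\tu+\tp|,\ |\ty+\eta\tp|,\ |\ty+\tp|,\ 3|\tp|,\ 3|\tu-\ty|\big\}.
\]
If $N(h)=1$, then $|\ty|\le7/6$. Let $j\in\{\eta,1\}$. If $\tu+j\tp=1$ or $\ty+j\tp=1$, then $\ty\ge1/3$; moreover $\tp\le0$ when $j=\eta$, and $\tp\ge0$ when $j=1$.
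\begin{itemize}
\item If $\tp=1/3$, then $\tp'\le7\mu/24-\mu/3<0$.
\item If $\tu-\ty=1/3$, then $(\tu-\ty)'\le-g/3+\frac76(\nu+\delta+\theta)+\mu/3<0$.
\item If $\tu+j\tp=1$, then $(\tu+j\tp)'=-\nu\ty+j\kappa\sigma\ty-j\mu\tp\le-\nu/3+\eta\mu/3\le-\nu/6$.
\item If $\ty+j\tp=1$, then $\tu\le\ty$ and $(1-j)\tp\le0$. Since $d-j\kappa=(1-j)d+j(1-\alpha)\delta$,
\begin{align*}
(\ty+j\tp)'&=g(\tu-\ty)-(d_\sigma-j\kappa\sigma)\ty+(1-j)\mu\tp\\
&\le-g|\tu-\ty|-\tfrac13\min\{\theta,\eta(1-\alpha)\delta\}.
\end{align*}
\end{itemize}
As $\delta\ge\alpha\mu>0$ and $|\tu-\ty|\le N(h)$, both claims follow.
\end{proof}

The next lemma is needed only when $\theta=0$.

\begin{lem}\label{l:busy}
Let $\theta=0$, $g\ge\nu$ and $\inf\lambda>0$. Along any fluid trajectory of either scheme, $x'$ is bounded above and $\limsup_{t\to\infty}x(t)>0$.
\end{lem}

\begin{proof}
In the stylized scheme $y\le u$, so $u'\ge-\nu u$ and $u^-(t)\le u^-(0)e^{-\nu t}$. In the modified scheme put $u=w/\gamma\ge0$. In both cases $y^-\le x/\gamma+u^-$. Hence, on $\{x>0\}$,
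\[
x'/\gamma=-y'-\nu y\le\lambda-\beta x+\nu y^-\le\sup\lambda+\nu u^-(0).
\]
Suppose that $x\to0$. Then $y^-\to0$, and the equation for $p$ gives $\liminf p\ge\alpha\inf\lambda/\mu$. So $v-y^+=p/\alpha-y^-$ is eventually bounded away from zero. By \eqref{fluid}, $v'\le-c$ eventually, which contradicts $v\ge0$.
\end{proof}

We will also use an elementary fact: a non-negative integrable function on $[0,\infty)$ whose derivative is bounded above tends to zero.

\begin{proof}[Conclusion of the proof of Theorem \ref{th:window}]
For $\theta>0$, apply Lemma \ref{l:contract}. Let $\theta=0$, so that $\kappa\le0$, and suppose that $N(h(t))\downarrow N_\infty>0$.

By Lemma \ref{l:contract}, $|\tu-\ty|$ is integrable. Its derivative is bounded above, by \eqref{diff}, \eqref{sign} and the boundedness of $h$. So $\tu-\ty\to0$, that is, $x_1-x_2\to0$. By Lemma \ref{l:busy}, there are arbitrarily late intervals of a fixed length on which $x_1$ exceeds a fixed positive constant. On the late ones $x_2>0$ as well, and hence $\tl=0$.

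Put $\hat N=\max\{|\tu+\eta\tp|,|\tu+\tp|,3|\tp|\}$. Then $\hat N\to N_\infty$, and eventually $|\tu-\ty|\le\hat N/12$. After normalizing to $\hat N=1$, we have $|\ty|\le5/4$, so $\tp'\le5\mu/16-\mu/3<0$ when $\tp=1/3$. The estimate for $\tu+j\tp$ in Lemma \ref{l:contract} holds unchanged. Thus $\hat N$ decreases by a fixed factor over each of our intervals. This contradicts $\hat N\to N_\infty>0$.
\end{proof}

\section{Proof of Theorem \ref{th:two}}\label{s:p3}

We prescribe a periodic trajectory that touches the boundary, and solve for the demand that produces it. We then show that the same demand has a second periodic trajectory, which avoids the boundary.

The \emph{free system} is \eqref{uyp} with $\ell\equiv0$, considered on all of $\mathbb R^3$. The matrices $A(0)$ and $A(1)$ are the two matrices of \cite{NS2}, written in our coordinates.

\begin{prop}[{\cite[Theorem 2(i)]{NS2}}]\label{p:cqlf}
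The matrices $A(0)$ and $A(1)$ have a CQLF if
\[
\gamma>\max\Big\{\frac{\alpha\mu-\delta}{\beta},\ \sqrt{\frac{(2-\alpha)\epsilon\mu+\alpha\epsilon\delta}{\beta\mu}}\Big\}.
\]
\end{prop}

By \eqref{diff}, for large $\gamma$ every period map of the free system is therefore a strict contraction of $\mathbb R^3$ in the CQLF norm.

\subsection{The choice of constants}

Either $\kappa>\theta$ (Case I) or $d<0$ (Case II). Put $k=\beta\epsilon$, so that $\nu=k/g$, and put $C_0=\theta+|d|+|\kappa|$. We choose constants $\omega,K,J,\tau$, in this order and independently of $\gamma$. They will satisfy $0<\tau\le\omega<1/8$ and $K\ge L+2$, where $L=1/\omega$ in Case I and $L=\omega$ in Case II. Let
\[
T=4K+4(1/2-\omega)(L+\omega).
\]

Let $\psi_0$ be the continuous, piecewise linear, $T$-periodic function that equals $1/2$ on $[0,T]$ except for two dips:
\begin{itemize}
\item on $[0,\tau]$ it has a symmetric triangular dip with $\int_0^\tau(1/2-\psi_0)\,dt=K$;
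\item it equals $\omega$ on $[1,1+L]$, and is linear on $[1-\omega,1]$ and on $[1+L,1+L+\omega]$.
\end{itemize}
The mean of $\psi_0$ is $1/4$. Apart from short spikes, the two regimes will have $y_1\approx\psi_0$ and $y_2\approx\psi_0-1/4$. The value of $\sigma$ corresponding to these two functions is
\[
\sigma_0=\min\{1,(1-4\psi_0)^+\}.
\]
Let $P_0$ be the $T$-periodic solution of $P_0'=\kappa\sigma_0/4-\mu P_0$, and put
\[
F_0=-d_{\sigma_0}/4+\mu P_0 .
\]

In Case I let $I=(1+L+\omega,\,1+L+2\omega)$. Here $P_0\ge0$, while $\sigma_0=1-4\omega$ on $[1,1+L]$ and $\sigma_0=0$ on $I$. Hence
\[
4F_0\ge\kappa(1-4\omega)(1-e^{-\mu/\omega})e^{-2\mu\omega}-\theta\quad\text{on }I.
\]
In Case II let $I=(1,1+\omega)$. Now $\sigma_0>0$ on a set of measure at most $4\omega$ per period, so $|P_0|\le|\kappa|\omega/(1-e^{-\mu})$. Hence
\[
4F_0\ge-(1-4\omega)d-4\omega\theta-\frac{4\mu|\kappa|\omega}{1-e^{-\mu}}\quad\text{on }I.
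\]
As $\omega\to0$, these bounds tend to $\kappa-\theta>0$ and $-d>0$, respectively. So we can fix $\omega$ and $S\in(0,1]$ such that, for all admissible $K$ and $\tau$,
\begin{equation}\label{margin}
F_0-C_0\omega\ge2S\quad\text{on }I.
\end{equation}
Next fix $K$ (and thus $T$), then an integer $J$, and then $\tau$, so that
\begin{equation}\label{choices}
\alpha\mu Ke^{-\mu(L+2)}\ge\frac1\omega+1,\qquad
a:=\frac{kT}{4J}\le S,\qquad
2\mu|\kappa|\tau\le(1-e^{-\mu T})a .
\end{equation}
Finally, fix points $t_1<\dots<t_J$ in $I$. In the rest of this section, limits refer to $g\to\infty$ and constants do not depend on $g$.

\subsection{The demand and the first regime}

Obtain a continuous $T$-periodic function $\psi$ from $\psi_0$ by inserting a \emph{spike} at each $t_j$. That is, set $\psi=1$ on the \emph{plateau} $[t_j,t_j+g^{-2}]$, and interpolate linearly to $\psi_0$ over an interval of length $\omega/g$ on each side. Let $\Pi$ be the union of the plateaus, repeated periodically, and put
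\[
a_g=\frac kJ\int_0^T\psi\,dt\to a.
\]
Define
\[
u_1(0)=1,\qquad \frac{u_1'}{u_1}=-\nu\psi+a_gg\mathbf 1_\Pi,
\]
\[
y_1=u_1\psi,\qquad x_1=\gamma u_1(1-\psi),\qquad \ell_1=a_ggu_1\mathbf 1_\Pi .
\]
The integral of $u_1'/u_1$ over a period is zero. So $u_1$ is periodic, and $u_1=1+O(1/g)$. The first line of \eqref{fluid} holds, and $x_1$ vanishes exactly on $\Pi$. Let $v_1$ be the periodic solution of the third line of \eqref{fluid}, and \emph{define} $\lambda$ by the second line.

\begin{lem}\label{l:demand}
For large $g$ we have $cg\le\lambda\le Cg$ and $v_1\ge cg$. In particular, $\zeta_1=(x_1,y_1,v_1)$ is a periodic fluid trajectory.
\end{lem}

\begin{proof}
The functions $\psi$ are uniformly bounded and converge to $\psi_0$ in $L^1[0,T]$. Hence $v_1/g$ converges uniformly to the periodic solution $v_0$ of
\[
v_0'=1-\psi_0-(1-\alpha)\mu v_0 .
\]
Since $\psi_0\le1/2$, we have $v_0\ge1/(2\mu)$ everywhere. The first dip gives $v_0\ge Ke^{-\mu(L+2)}$ on $I$. Now
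\[
\lambda/g=1-\psi+\alpha\mu v_0-y_1'/g+o(1).
\]
Off the spikes, $y_1'/g=o(1)$. On the spikes, which lie in $I$, we have $|y_1'|/g\le1/\omega+o(1)$, because $0<\psi\le1$ there and $a\le1$. The first inequality in \eqref{choices} completes the proof.
\end{proof}

\subsection{The second regime}

For a difference of two solutions, put $E=g(\ty-\tu)$. Then \eqref{diff} gives
\begin{equation}\label{E}
E'=g(F-E-\tl),\qquad F=(\nu-d_\sigma)\ty+\mu\tp .
\end{equation}
Let $\zeta_2$ be the unique periodic solution of the free system with the demand $\lambda$.

\begin{lem}\label{l:second}
We have $y_1-y_2\to1/4$ uniformly. For large $g$, $x_2(t)>0$ for all $t$, and $\zeta_2$ is a stable regime.
\end{lem}

\begin{proof}
The difference of $\zeta_1$ and $\zeta_2$ is periodic and satisfies \eqref{diff} and \eqref{E} with $\tl=\ell_1\ge0$. We do not use \eqref{sign} here. The integral of $g\ell_1$ over each plateau tends to $a$.

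Let $m=\max|\ty|$. By periodicity $\mu|\tp|\le|\kappa|m$, and then \eqref{E} gives $|E|\le C(1+m)$. The oscillation of $\tu$ is at most $\nu Tm+\int_0^T\ell_1\,dt$. So the oscillation of $\ty=\tu+E/g$ is at most $C(1+m)/g$. The periodicity of $u_2$ forces $y_2$ to have mean zero, so the mean of $\ty$ tends to $1/4$. It follows that $m$ and $E$ are bounded, and that $\ty\to1/4$ uniformly.

Consequently $\sigma\to\sigma_0$ uniformly off the spikes. Hence $\tp\to P_0$ uniformly, and $F\to F_0$ uniformly off the spikes. At all times $|F|\le C_0/4+o(1)$. Since $\ell_1\ge0$, periodicity and \eqref{E} give $E\le\max F$. Therefore
\[
E'\ge-g\,(C_0/2+o(1))-g\ell_1 .
\]

The $j$th spike is preceded by a spike-free interval of fixed length. By \eqref{E} and the continuity of $F_0$, we have $E=F_0(t_j)+o(1)$ when the spike begins. The spike lasts $(2\omega+o(1))/g$. So throughout it, by \eqref{margin} and \eqref{choices},
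\[
E\ge F_0(t_j)-C_0\omega-a-o(1)\ge S-o(1).
\]

Now $\beta x_2=\beta x_1+E$. This is positive on the spikes by the last bound. It is positive off the spikes because there $\beta x_1\ge gu_1/2$ and $E$ is bounded. Also $v_2=v_1+O(1)>y_2^+$. Thus $\zeta_2$ is a fluid trajectory that avoids the boundary. Near $\zeta_2(0)$ the period map is that of the free system, so it is a contraction.
\end{proof}

\subsection{Stability of the first regime}

\begin{lem}\label{l:first}
For large $g$, $\zeta_1$ is a stable regime.
\end{lem}

\begin{proof}
Let $I_j=(t_j-g^{-2},\,t_j+2g^{-2})$. Every trajectory close enough to $\zeta_1$ on $[0,T]$ has $y>0$ on $[\tau,T]$ and $x>0$ outside $\bigcup_jI_j$. So the difference $h$ of two such trajectories satisfies \eqref{diff} and \eqref{E} with
\begin{equation}\label{pattern}
\sigma=0\text{ on }[\tau,T],\qquad \tl=0\text{ outside }\textstyle\bigcup_jI_j,\qquad \tl E\ge0,
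\end{equation}
where the last property is \eqref{sign}. We use only these relations, which are invariant under positive scaling of $(h,\tl)$. All estimates below are uniform over their solutions. Put
\[
\|h\|_*=\max\{|\tu|,\ |E|/(\theta+3),\ \mu|\tp|/a\},
\]
and normalize so that $\|h(0)\|_*=1$.

Let $m=\max_{[0,T]}|\ty|$. By \eqref{pattern} and \eqref{choices},
\begin{equation}\label{pbound}
\mu|\tp(t)|\le ae^{-\mu t}+\tfrac12(1-e^{-\mu T})am .
\end{equation}
Also $|E|'\le g(|F|-|E|)$, so $|E|,|F|\le C(1+m)$. Integrating \eqref{E} over any $[s,t]$ in the closure of $I_j$ gives
\begin{equation}\label{kick}
g\int_s^t\tl=E(s)-E(t)+O\big((1+m)/g\big).
\end{equation}
Hence both $\tu$ and $\ty$ stay within $C(1+m)/g$ of $\tu(0)$. Thus $m\le1+o(1)$, and $\ty=\tu(0)+o(1)$ on $[0,T]$.

We now bound the three components of $\|h(T)\|_*$. By \eqref{pbound}, $\mu|\tp|\le2a$ throughout, and
\[
\mu|\tp(T)|/a\le(1+e^{-\mu T})/2+o(1).
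\]
On $[\tau,T]$ we have $|F+\theta\tu(0)|\le2a+o(1)$. As $a\le1$, this gives
\[
|E(T)|\le\theta+2+o(1).
\]

Each $I_j$ is preceded by an interval of fixed length on which $\tl=\sigma=0$. So the value of $E$ at the left end of $I_j$ is
\[
E_j=-\theta\tu(0)+\rho_j,\qquad |\rho_j|\le2a+o(1).
\]
Since $\tl E\ge0$, both $E^+$ and $E^-$ have derivative at most $g|F|$. As $I_j$ has length $3g^{-2}$, the value of $E$ at its right end is within $o(1)$ of the segment between $0$ and $E_j$. By \eqref{kick}, $g\int_{I_j}\tl=s_jE_j+o(1)$ for some $s_j\in[0,1]$. Integrating the equation for $\tu$ gives
\[
\tu(T)=\Big(1-\frac{kT+\theta\sum_js_j}{g}\Big)\tu(0)+\frac{\sum_js_j\rho_j+o(1)}{g}.
\]
Since $2aJ=kT/2$, we get
\[
|\tu(T)|\le1-\frac{kT/2-o(1)}{g}.
\]
For large $g$, the three bounds together yield $\|h(T)\|_*\le1-kT/(4g)$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{th:two}]
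Fix a large $g$. The two contraction estimates hold for any demand, as long as the trajectories stay close enough to $\zeta_1$ or to $\zeta_2$, respectively. Apply the continuous dependence in Theorem \ref{th:fluid}. For every $T$-periodic demand close to $\lambda$ in $L^1[0,T]$, the period map is then a contraction of a small closed ball around each $\zeta_i(0)$ into itself. So both regimes persist and move only slightly.

In particular, we may mollify $\lambda$, which preserves the bounds $cg\le\lambda\le Cg$. Finally, \eqref{fluid} is positively homogeneous in $(\zeta,\ell,\lambda)$. Dividing by $cg$ and using Lemma \ref{l:second} gives the stated bounds.
\end{proof}

\section{Proof of Theorem \ref{th:mod}}\label{s:p4}

Put $u=w/\gamma\ge0$. The modified scheme satisfies \eqref{uyp} with the first equation replaced by $u'=-\nu\min\{u,y\}$, and with $g(u-y)$ replaced by $g(u-y)^+$.

On the half-space $u\ge0$ this vector field is continuous and has three affine pieces. Their matrices are $A(1)$ on $\{y\le0\}$, $A(0)$ on $\{0\le y\le u\}$, and $B$ on $\{y\ge u\}$, where
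\[
Bh=(-\nu\tu,\ -\theta\ty+\mu\tp,\ -\mu\tp).
\]
Integrating along the segment between two trajectories gives
\[
h'=\chi A(\sigma)h+(1-\chi)Bh,
\]
where $\sigma\in[0,1]$ and $\chi$ is the fraction of the segment on which $y<u$.

Let $\eta=3\nu/g$, $b=|\kappa|+2$ and $M=4b/\mu$, and define
\[
N(h)=\max\Big\{|\tu|,\ \big|\tu+\eta(\tu/2-\ty)\big|,\ \frac{|\tp|+b|\ty|/g}{M}\Big\}.
\]
If $N(h)=1$, then $|\tp|\le M$ and $\eta|\ty|\le12\nu/\mu=o(1)$ as $\gamma\to\infty$. We bound the derivatives of the active forms for large $\gamma$.

\begin{itemize}
\item If $\tu=1$, then $\ty\ge1/2$. So $\tu'\le-\nu/2$ under both $A(\sigma)$ and $B$.

\item If $\tu+\eta(\tu/2-\ty)=1$, then $\tu=1-o(1)$ and $\ty\le1/2$. Under $A(\sigma)$ the derivative is
\[
\nu\big[2\ty-3\tu+o(1)(1+|\ty|)\big]\le-\nu/2 .
\]
Under $B$ it is $-(1+\eta/2)\nu\tu+\eta(\theta\ty-\mu\tp)\le-\nu/2$.

\item Let $|\tp|+b|\ty|/g=M$. Under $A(\sigma)$ the one-sided derivative of this expression is at most
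\[
|\kappa||\ty|-\mu|\tp|+b|\tu|-b|\ty|+\frac bg\big(|d_\sigma||\ty|+\mu|\tp|\big)
\le b-|\ty|-\frac\mu2|\tp|\le b-\frac{\mu M}2=-b .
\]
Under $B$ it is at most $-\mu|\tp|/2-b\theta|\ty|/g$.
\end{itemize}

If $\theta>0$, these bounds give $(d/dt)N(h)\le-cN(h)$, as required.

If $\theta=0$, they give $(d/dt)N(h)\le-c\chi N(h)$. Let $\inf\lambda>0$, and suppose that $N(h)$ does not tend to zero. Then $\int_0^\infty\chi\,dt<\infty$. The function $u-y$ is affine along the segment, changes along it by a bounded amount, and equals $x_1/\gamma$ at the first endpoint when $x_1>0$. So $\chi\ge c\min\{1,x_1\}$, and $\min\{1,x_1\}$ is integrable. Its derivative is bounded above by Lemma \ref{l:busy}, so $x_1\to0$. This contradicts the second claim of the same lemma. \qed

\section{Discussion and further work}\label{s:disc}

At large gain, loss of memory for the stylized scheme is decided by two inequalities that involve neither $\beta$ nor $\epsilon$. They cannot be seen from the free system, which has a CQLF on both sides of each threshold. When $\delta>\mu+\theta/\alpha$, an operator can restore \eqref{window} by dismissing idle agents at a sufficient rate, which raises $\theta$. When $\delta<\alpha\mu$, no fixed $\theta$ helps at large gain. The modified scheme covers both cases.

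The demand in Theorem \ref{th:two} is designed for the purpose. It depends on $\gamma$, it contains dips of duration $O(1/\gamma)$, and the neighborhood in which both regimes persist may shrink as $\gamma$ grows. We do not know whether a simple demand, such as a sinusoid, can have the same effect.

We have also kept $\epsilon$ fixed in Theorems \ref{th:two} and \ref{th:mod}. The exact region of loss of memory for moderate $\gamma$, or for $\epsilon$ growing with $\gamma$, remains to be found. Finally, all our results allow invitations to be withdrawn. We have not treated the actual scheme of \cite{NS2}, where they cannot be.

\end{document}
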